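\documentclass{llncs}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{times}
\usepackage{paralist}
\usepackage{fullpage}

\newcommand{\structure}[1]{\langle #1 \rangle}
\newcommand{\set}[1]{\{ #1 \}}
\newcommand{\whw}{\widehat{w}}
\newcommand{\Inf}{\mathsf{Inf}}
\newcommand{\Succ}{\mathsf{Succ}}
\newcommand{\Tr}{\mathsf{Tr}}
\newcommand{\key}{\mathsf{key}}
\newcommand{\rep}{\mathsf{rep}}
\newcommand{\tape}{\mathsf{tape}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\Nat}{\mathbb{N}}
\newcommand{\cont}{\sqsubseteq}
\newcommand{\contreg}{\sqsubseteq_{\mathsf{reg}}}
\newcommand{\sy}[1]{\mathsf{#1}}

\begin{document}
\title{Decidability and Undecidability of\\ Fair Alternating Trace Containment}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Refinement of reactive systems can be defined locally, by simulation, or
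globally, by trace containment. For alternating transition systems (ATSs),
which model a component playing against its environment, simulation has been
extended to fairness constraints. We study the global relation. It asks whether
every specification that the component can realize in one finite ATS can also be
realized in another. A specification has $k$ clauses of the form ``if the $i$-th
fairness assumption holds, then the trace belongs to $\Phi_i$'', and the
component has a fairness obligation of its own. When this obligation is a
B\"uchi constraint, we prove the following.
(1)~Containment is decidable for one strong (Streett) fairness assumption, and
for any number of B\"uchi assumptions. In both cases $\omega$-regular
specifications suffice to refute it, and it is EXPTIME-complete when $k$ and the
number of Streett pairs are fixed.
(2)~Containment is undecidable for one B\"uchi assumption together with one
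strong assumption, although the systems are finite and have perfect information.
(3)~In the latter case the problem remains undecidable, and is
$\Pi^0_1$-complete, if only $\omega$-regular specifications have to be preserved.
\end{abstract}

\section{Introduction}

\noindent{\bf Simulation and trace containment.}
A refinement relation justifies replacing one system by another. For
linear-time requirements the exact criterion is trace containment.
Simulation~\cite{Milner71} is a sufficient condition that is cheaper to check.
For finite transition systems the choice between the two is a matter of cost,
also in the presence of fairness: fair trace containment is
PSPACE-complete~\cite{KV98}, and fair simulation with B\"uchi constraints takes
polynomial time~\cite{HKR97}.

\smallskip\noindent{\bf Alternating refinement.}
In a composite system the question is what a component (Agent~1) can enforce
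against the other components (Agent~2). Such systems are modeled by
\emph{alternating transition systems} (ATSs)~\cite{AHK02}. Alur, Henzinger,
Kupferman and Vardi~\cite{AHKV98} defined both refinement relations for ATSs
without fairness. They proved that alternating simulation is in polynomial time
and that alternating trace containment is EXPTIME-complete. Chatterjee, Chaubal
and Kamath~\cite{CCK12} added B\"uchi fairness to alternating simulation. They
considered two orders of the strategy quantifiers, proved them equivalent, and
gave a polynomial-time algorithm. In both orders the imitating strategy is fixed
before the strategy that it imitates. In trace containment it is chosen
afterwards. This is the relation that the simulation approximates, and we know
of no earlier result on its decidability under fairness.

\smallskip\noindent{\bf Fairness in composite systems.}
A component has fairness obligations, and it relies on fairness assumptions
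about the other components. Different requirements usually rest on different
assumptions: messages are delivered if the channel is fair, and no client
starves if the scheduler is fair. A single strategy has to meet all of them. We
therefore equip an ATS with a \emph{guarantee} $G$ and \emph{assumptions}
$F_1,\ldots,F_k$. A strategy realizes the specification $(\Phi_1,\ldots,\Phi_k)$
if all its runs satisfy $G$, and those that satisfy $F_i$ have their trace in
$\Phi_i$. \emph{Fair alternating trace containment} holds between two systems if
every specification realizable in the first is realizable in the second.

\smallskip\noindent{\bf Our contributions.}
Suppose that the guarantee is a B\"uchi constraint, as in~\cite{CCK12}, and that
each assumption is either a B\"uchi or a strong fairness (Streett) constraint.
We determine which of these combinations give a decidable problem.
\begin{compactenum}
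\item \emph{Decidable cases.}
Containment is decidable if the first system has a single assumption, or only
B\"uchi assumptions. In these cases every failure of containment is witnessed by
an $\omega$-regular specification. For fixed $k$ and a fixed number of Streett
pairs the problem is EXPTIME-complete, as it is without fairness
(Theorem~\ref{thm:dec}).

\item \emph{Undecidability.}
Every other combination is undecidable. One B\"uchi assumption and one strong
assumption with three pairs suffice, even if there is no guarantee and the second
system is a transition system without fairness (Theorem~\ref{thm:undec}).

\item \emph{Regular specifications.}
For the same systems it is $\Pi^0_1$-complete to decide whether all
$\omega$-regular specifications are preserved (Theorem~\ref{thm:undec}). Hence no
effective proof system, whether based on simulations or not, is sound and
complete for this form of refinement.
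\end{compactenum}

Both negative results come from a problem about a single finite game of perfect
information: can Agent~1 play so that no trace is produced both by an $F_1$-fair
run and by an $F_2$-fair run? We show that this requirement can force Agent~1 to
treat arbitrarily many histories with the same trace differently. These
histories then serve as the cells of a tape.

\smallskip\noindent{\bf Related work.}
The closest work concerns games whose winning condition combines a Muller
condition on the states with Borel conditions on a branch of a tree. Boja\'nczyk,
Casares, Manthe and Parys~\cite{BCMP26} introduced these games to study monadic
logic with Borel quantifiers. They conjectured that finite memory suffices and
proved special cases, including that of two priorities. The recent
preprint~\cite{Borel26} refutes the conjecture, characterizes the inclusion
patterns of payoff sets that give finite memory in a class of such games, and
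proves the logic undecidable on the binary tree. It is therefore known that such
games can require infinite memory, and our Proposition~\ref{prop:compress} is
close to the positive results of these papers, although it has to handle sets of
traces that need not be Borel. Our undecidability results concern one fixed
question about finite systems instead of a whole logic, and they cover
$\omega$-regular specifications. We do not use the results
of~\cite{BCMP26,Borel26}.

Synthesis from properties of pairs of runs is undecidable in
general~\cite{FHLST18}, because such properties can express the information
constraints of distributed synthesis~\cite{PR90}. In our problem two runs with
the same trace are related only through whether each of them is fair. Two of our
techniques are borrowed. Merging histories by a lexicographic order comes from
constructions for $\omega$-automata~\cite{MS95,KW08,FKVW11}. Running a machine on
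a tape that may lose cells, and waiting for the losses to stop, comes from
broadcast protocols and lossy counter machines~\cite{EFM99,Mayr03}.

\section{Definitions}\label{sec:defn}
This section defines the systems and the refinement relations, and lists the
known results that we use. The notation for ATSs follows~\cite{CCK12}.

\begin{definition}[Alternating transition systems]
An ATS is a tuple $K=\structure{\Sigma,W,\whw,A_1,A_2,P_1,P_2,L,\delta}$. The sets
$\Sigma$ of observations, $W$ of states, and $A_1,A_2$ of actions are finite, and
$\whw\in W$ is the initial state. A state $w$ has the label $L(w)\in\Sigma$ and
offers Agent~$i$ a non-empty set $P_i(w)\subseteq A_i$ of actions. If the agents
choose $a$ and $b$ at $w$, then the next state is $\delta(w,a,b)$. We write
$\Succ(w,a)=\set{\delta(w,a,b)\mid b\in P_2(w)}$.
\end{definition}

\noindent{\em Runs and strategies.}
A \emph{run} is an infinite path of states from $\whw$, and a \emph{history} is a
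non-empty finite prefix of a run. The \emph{trace} $L(\rho)$ of a run or history
$\rho$ is its sequence of labels. A \emph{strategy} $\tau$ (of Agent~1) maps each
history that ends in $w$ to an action in $P_1(w)$. It is \emph{finite-state} if it
is computed by a finite automaton reading the history. A run or history
$w_0w_1\ldots$ is a \emph{$\tau$-run} or \emph{$\tau$-history} if
$w_{t+1}\in\Succ(w_t,\tau(w_0\ldots w_t))$ at every step.

\smallskip\noindent{\em Fairness constraints.}
Let $\Inf(\rho)$ be the set of states that $\rho$ visits infinitely often. A
\emph{strong fairness constraint} is a finite set of pairs $(X,Y)$ with
$X,Y\subseteq W$. A run $\rho$ satisfies it if, for each pair,
$\Inf(\rho)\cap X\neq\emptyset$ implies $\Inf(\rho)\cap Y\neq\emptyset$. The
\emph{B\"uchi constraint} with set $Y$ is $\set{(W,Y)}$. It is \emph{trivial} if
$Y=W$. A \emph{parity condition} gives each state a natural number as its
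priority, and requires the least priority in $\Inf(\rho)$ to be even.

\begin{definition}[Fair ATSs and specifications]
A \emph{fair ATS} $\cK=\structure{K,G,F_1,\ldots,F_k}$, with $k\geq 1$, consists of an
ATS and strong fairness constraints $G$ (the guarantee) and $F_1,\ldots,F_k$ (the
assumptions). A strategy $\tau$ is \emph{fair} if all $\tau$-runs satisfy $G$. Let
\[
\Tr_i(\tau)=\set{L(\rho)\mid \rho \text{ is a $\tau$-run that satisfies } F_i}.
\]
A \emph{specification} is a tuple $\Phi=(\Phi_1,\ldots,\Phi_k)$ of subsets of
$\Sigma^\omega$. It is $\omega$-regular if every $\Phi_i$ is. The system $\cK$
\emph{realizes} $\Phi$ if it has a fair strategy $\tau$ with
$\Tr_i(\tau)\subseteq\Phi_i$ for all $i$.
\end{definition}

\begin{definition}[Fair alternating trace containment]
Let $\cK$ and $\cK'$ be fair ATSs with the same $\Sigma$ and the same $k$. We write
$\cK\cont\cK'$ if for every fair strategy $\tau$ of $\cK$ there is a fair strategy
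$\tau'$ of $\cK'$ such that $\Tr_i(\tau')\subseteq\Tr_i(\tau)$ for all $i$. We write
$\cK\contreg\cK'$ if $\cK'$ realizes every $\omega$-regular specification that $\cK$
realizes.
\end{definition}

Taking $\Phi_i=\Tr_i(\tau)$ shows that $\cK\cont\cK'$ holds iff $\cK'$ realizes
every specification that $\cK$ realizes. In particular $\cont$ implies $\contreg$.
If all constraints are trivial, then $\cont$ is the alternating trace containment
of~\cite{AHKV98}. If Agent~1 has no choices and the guarantees are trivial, then it
consists of $k$ ordinary inclusions between sets of fair traces. The fair ATSs
of~\cite{CCK12} correspond to a B\"uchi guarantee and one trivial assumption.

\smallskip\noindent{\em Muller conditions.}
A Muller condition over a finite set $C$ of colors declares each non-empty subset
of $C$ accepting or rejecting, and judges a sequence by the colors that occur
infinitely often. Its \emph{Zielonka tree}~\cite{Zielonka98} has the root $C$. The
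children of a node $X$ are the maximal non-empty subsets of $X$ whose verdict
differs from that of $X$.

\begin{theorem}[Known results]\label{thm:known}
\begin{enumerate}
\item Given an ATS and an $\omega$-regular set of runs, it is decidable whether
some strategy has all its runs in the set. If so, then some finite-state strategy
does~\cite{BL69}.
\item A nondeterministic B\"uchi word automaton with $N$ states has an equivalent
deterministic parity automaton with at most $2N+1$
priorities~\cite{Safra88,Piterman07}.
\item A Muller condition is recognized by a deterministic parity automaton whose
states are the leaves of its Zielonka tree, and which can be computed from the
tree in polynomial time~\cite{DJW97,CCF21}.
\item Language inclusion between alternating parity tree automata is decidable in
exponential time. If inclusion fails, then it fails on a regular
tree~\cite{MS95,Rabin72}.
\end{enumerate}
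\end{theorem}

\section{The Decidable Cases}\label{sec:dec}
We call a fair ATS \emph{simple} if its guarantee is a B\"uchi constraint, and
either $k=1$ or all its assumptions are B\"uchi constraints. In this section we
decide $\cK\cont\cK'$ for simple $\cK$ and arbitrary $\cK'$. We first replace an
arbitrary strategy of $\cK$ by one that remembers only the trace, the current
state, and one bit. This restricts the specifications that need to be checked to
a family on which tree automata can operate.

If $k=1$, then we take the product of $\cK$ with a deterministic parity automaton
for $F_1$. This affects neither the strategies nor their traces, and it
multiplies the size by a factor that depends only on the number of pairs. So we
may assume that $k=1$ and $F_1$ is a parity condition, or that the assumptions
are B\"uchi constraints with sets $Y_1,\ldots,Y_k$.

\smallskip\noindent{\bf Markers and keys.}
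A \emph{marker} is a set $M$ of histories together with a sign. Position $t$ of a
history or run $w_0w_1\ldots$ is an \emph{$M$-mark} if $w_0\ldots w_t\in M$. For a
history $h$ with set of $M$-marks $Z$, let
\[
\key_M(h)=\sum_{t\in Z}2^{-t}\ \text{ if $M$ is positive,}\qquad
\key_M(h)=-|Z|\ \text{ if $M$ is negative.}
\]
We use the first formula for runs as well. We fix a list of markers as follows.
\begin{itemize}
\item \emph{One parity condition.} The list is $M_0,M_1,\ldots$, up to the largest
priority. The marker $M_j$ consists of the histories that end in priority $j$, and
it is positive iff $j$ is even.
\item \emph{B\"uchi constraints.} The list is $N_k,N_{k-1},\ldots,N_1$, and all
markers are positive. To obtain the $N_j$-marks, we cut a sequence from left to
right into shortest blocks that visit $Y_i$ for at least $j$ different indices $i$,
and mark the ends of the blocks. A run has infinitely many $N_j$-marks iff it
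satisfies at least $j$ of the assumptions.
\end{itemize}
Let $\key(h)$ be the vector of the keys of $h$ in the order of the list. We compare
such vectors lexicographically.

\smallskip\noindent{\bf Strategy construction.}
Let $\tau$ be a fair strategy, and let $Y$ be the B\"uchi set of $G$. By K\"onig's
lemma there are times $0=t_0<t_1<\cdots$ such that every $\tau$-run visits $Y$ in
every \emph{window} $[t_j,t_{j+1})$. The \emph{mode} $\mu(h)$ of a history $h$
consists of its last state and a bit that tells whether $h$ has visited $Y$ in the
window of its last position. The mode of $hw$ is determined by $\mu(h)$, $w$, and
the length of $h$.

For certain finite traces $x$ and modes $m$ we choose a $\tau$-history $\rep(x,m)$
with trace $x$ and mode $m$, by induction on $|x|$. The only representative of
length one is $\whw$. The \emph{candidates} of the next length are the
$\tau$-histories that extend a representative by one state. If some candidate has
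trace $x$ and mode $m$, then $\rep(x,m)$ is such a candidate with the greatest key.
We put
\[
\sigma(h)=\tau\big(\rep(L(h),\mu(h))\big),
\]
and define $\sigma(h)$ arbitrarily if the representative does not exist.

Let $\rho=w_0w_1\ldots$ be a $\sigma$-run. By induction on $t$, the trace and mode of
$w_0\ldots w_t$ have a representative $h_t$, and $h_tw_{t+1}$ is one of the
candidates from which $h_{t+1}$ was chosen. Hence
\begin{equation}\label{eq:key}
\key(h_{t+1})\geq\key(h_tw_{t+1})\qquad\text{for all } t.
\end{equation}
A \emph{limit} of an infinite subfamily of $(h_t)_t$ is a run that shares
arbitrarily long prefixes with members of the subfamily. Limits exist by
K\"onig's lemma, and they are $\tau$-runs with trace $L(\rho)$. We call a marker $M$
\emph{settled} on $\rho$ if
$\key_M(h_t)=\key_M(h_tw_{t+1})=\key_M(h_{t+1})$ for all large $t$.

\begin{lemma}\label{lem:settled}
Let $\pi$ be a limit of an infinite subfamily of $(h_t)_t$.
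\begin{enumerate}
\item If $M$ is settled, then $\pi$ has finitely many $M$-marks. If $M$ is also
positive, then the set of $M$-marks of $h_tw_{t+1}$ is the same for all large $t$.
\item Let $M$ be the first marker in the list that is not settled. If $M$ is
positive, then $\pi$ has infinitely many $M$-marks. If $M$ is negative, then
$h_tw_{t+1}\in M$ for infinitely many $t$.
\end{enumerate}
\end{lemma}
\begin{proof}
\begin{enumerate}
\item A positive key determines the finite set of marks, and a negative key
determines its size. In both cases the number of marks of $h_t$ is bounded, and
the bound passes to every prefix of $\pi$.

\item For large $t$ the histories $h_{t+1}$ and $h_tw_{t+1}$ have the same keys for
all earlier markers. So~(\ref{eq:key}) gives
$\key_M(h_{t+1})\geq\key_M(h_tw_{t+1})$.

Let $M$ be positive. Then $\key_M(h_tw_{t+1})\geq\key_M(h_t)$, so the sequence
$\key_M(h_t)$ is eventually non-decreasing. A subsequence converges to
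$\key_M(\pi)$, and hence so does the sequence. If $\pi$ had finitely many marks,
then for infinitely many $t$ they would all be marks of $h_t$, giving
$\key_M(h_t)\geq\key_M(\pi)$. The sequence would be eventually constant, and $M$
would be settled.

Let $M$ be negative. If $h_tw_{t+1}\notin M$ for all large $t$, then eventually
$\key_M(h_t)=\key_M(h_tw_{t+1})\leq\key_M(h_{t+1})$. These keys are non-positive
integers, so again $M$ would be settled.\qed
\end{enumerate}
\end{proof}

\begin{proposition}\label{prop:compress}
Let $\cK$ be simple and $\tau$ fair. Then $\sigma$ is fair, and
$\Tr_i(\sigma)\subseteq\Tr_i(\tau)$ for all $i$.
\end{proposition}
\begin{proof}
Let $\rho=w_0w_1\ldots$ be a $\sigma$-run. If $t$ is the last position of a window,
then the $\tau$-history $h_t$ has visited $Y$ in this window. So has $\rho$, since
the modes agree. Thus $\sigma$ is fair. Now suppose that $\rho$ satisfies $F_i$. We
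find a limit $\pi$ that satisfies $F_i$.
\begin{enumerate}
\item \emph{(One parity condition.)} Let $\pi$ be any limit, and let the even number
$e$ be the least priority in $\Inf(\rho)$. The marker $M_e$ is not settled, so the
first unsettled marker $M_j$ has $j\leq e$. If $j$ were odd, then by
Lemma~\ref{lem:settled} the run $\rho$ would visit priority $j<e$ infinitely
often. So $j$ is even, and by the same lemma it is the least priority in
$\Inf(\pi)$.

\item \emph{(B\"uchi constraints.)} Let $\pi$ be a limit of the subfamily of those
$h_t$ with $w_{t+1}\in Y_i$, and let $I$ be the set of indices of the assumptions
that $\pi$ satisfies. The marker $N_1$ is not settled. Let $N_j$ be the first
unsettled marker. By Lemma~\ref{lem:settled} we have $|I|\geq j$. If $j=k$, then
$i\in I$. Otherwise $N_{j+1}$ is settled, and there is a position $z$ such that, for
all large $t$, all $N_{j+1}$-marks of $h_tw_{t+1}$ lie before $z$. Choose a large
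$t$ with $w_{t+1}\in Y_i$ such that $h_t$ agrees with $\pi$ long enough to visit,
after $z$, every set with index in $I$. Then $h_tw_{t+1}$ visits the sets with
indices in $I\cup\set{i}$ after $z$ without producing an $N_{j+1}$-mark. Hence
$|I\cup\set{i}|\leq j$, and $i\in I$.\qed
\end{enumerate}
\end{proof}

\noindent{\bf Specifications as trees.}
Given a number $D$ and a map $v$ from $\set{1,\ldots,D}$ to subsets of
$\set{1,\ldots,k}$, every labeled tree $c:\Sigma^*\to\set{1,\ldots,D}$ defines a
specification $\Phi^c$. For $x\in\Sigma^\omega$ let $c^\infty(x)$ be the least number
that $c$ assigns to infinitely many prefixes of $x$. Then $x\in\Phi^c_i$ iff
$i\in v(c^\infty(x))$. If $c$ is a regular tree, then $\Phi^c$ is $\omega$-regular.

\begin{lemma}\label{lem:present}
From a simple $\cK$ one can compute $D$ and $v$ such that for every fair strategy
$\tau$ there is a tree $c$ for which $\cK$ realizes $\Phi^c$ and
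$\Phi^c_i\subseteq\Tr_i(\tau)$ for all $i$. If $k$ and the number of pairs are fixed,
then $D$ and the computation time are polynomial in the size of $\cK$.
\end{lemma}
\begin{proof}
By Proposition~\ref{prop:compress} it suffices to achieve $\Phi^c_i=\Tr_i(\sigma)$.
For $x\in\Sigma^+$ let $E_x$ be the set of pairs $(\mu(h),\mu(hw))$, where $hw$ is a
$\sigma$-history with trace $x$, and the empty sequence has a dummy mode. Both
$\sigma$ and the update of modes depend only on the trace and the mode. Hence the
$\sigma$-runs with trace $x_0x_1\ldots$ correspond exactly to the paths from the
dummy mode through the edge sets $E_{x_0},E_{x_0x_1},\ldots$.

A nondeterministic B\"uchi automaton of polynomial size can read this sequence of
edge sets and guess a path that satisfies $F_i$. By
Theorem~\ref{thm:known}(2) it has a deterministic equivalent with at most $d$
priorities, where $d$ is polynomial and independent of $\tau$. We run these $k$
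automata in parallel, and regard their priorities as $kd$ distinct colors. The set
$H$ of colors emitted infinitely often along $x$ determines the set
$J(H)=\set{i\mid x\in\Tr_i(\sigma)}$. We define $J$ arbitrarily on sets $H$ that do
not arise in this way.

We now use a latest appearance record~\cite{GH82}, that is, a list of the colors in
which the colors just emitted move to the front. In each step let $j$ be least such
that the emitted colors are among the first $j$ entries before the move, and let
$H'$ be the set of these entries. The label $c$ of the current prefix is the pair
$(j,J(H'))$. Eventually the colors of $H$ occupy the first $|H|$ entries. From then
on $j\leq|H|$, equality holds infinitely often, and equality implies $H'=H$. So we
number the $D=kd\cdot 2^k$ pairs in order of decreasing $j$, and let $v$ return the
second component. Only $d$ is needed to compute $D$ and $v$.\qed
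\end{proof}

\begin{lemma}\label{lem:automaton}
From any fair ATS $\cK$, and $D$ and $v$, one can compute an alternating parity tree
automaton that accepts the trees $c$ such that $\cK$ realizes $\Phi^c$. If $k$ and the
number of pairs are fixed, then this takes time polynomial in $D$ and the size of
$\cK$.
\end{lemma}
\begin{proof}
The automaton plays the game. It first moves in direction $L(\whw)$. In state $w$
it chooses $a\in P_1(w)$ existentially and $w'\in\Succ(w,a)$ universally, and moves in
direction $L(w')$. A run $\rho$ is to be accepted iff it satisfies $G$ and violates
$F_i$ for every $i\notin v(c^\infty(L(\rho)))$.

Give names to the $e$ sets of states that occur in the pairs of $\cK$. Let each step
emit the label of the tree, followed by the names of the sets that contain the
current state. Acceptance is then a Muller condition on $D+e$ colors. The verdict
on a set of colors depends only on its least number and on its names. (A set
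without numbers is judged as if it contained $D$.) By maximality, every node of the
Zielonka tree has the form $\set{j,\ldots,D}\cup S$ for a set $S$ of names. Siblings
are incomparable, so they have different sets $S$. A branch is therefore
determined by the depths at which the names disappear, if they do. So the tree has
at most $(D+e)^e$ leaves. We take the product with the automaton of
Theorem~\ref{thm:known}(3).\qed
\end{proof}

\begin{theorem}\label{thm:dec}
Let $\cK$ have a B\"uchi guarantee, and either one assumption or only B\"uchi
assumptions. Let $\cK'$ be any fair ATS with the same $\Sigma$ and $k$. Then
$\cK\cont\cK'$ iff $\cK\contreg\cK'$, and this is decidable. For every fixed $k$ and
every fixed positive bound on the number of pairs per constraint, the problem is
EXPTIME-complete.
\end{theorem}
\begin{proof}
Compute $D$ and $v$ from $\cK$. By Lemma~\ref{lem:present}, $\cK\cont\cK'$ holds iff
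$\cK'$ realizes every $\Phi^c$ that $\cK$ realizes. By Lemma~\ref{lem:automaton} this
is an inclusion between two alternating parity tree automata.
Theorem~\ref{thm:known}(4) gives decidability and the upper bound. If the inclusion
fails, then it fails on a regular tree $c$, and $\Phi^c$ refutes $\cK\contreg\cK'$.

The lower bound holds without fairness~\cite{AHKV98}. For completeness we give a
reduction for two agents. It is EXPTIME-hard to decide whether a reachability game
of imperfect information has an observation-based strategy that forces a visit to
the target~\cite{Reif84,CDHR07}. In $\cK$, Agent~1 picks an action of this game,
Agent~2 picks an observation, and the pair is the next label. In $\cK'$, Agent~1
alone picks a transition of the game. The next label is the action together with
the observation of the new state, except that target states have a label that does
not occur in $\cK$. We may assume that the initial state is not a target, and we give
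the two initial states the same label. All constraints are trivial. Then
$\cK\cont\cK'$ iff every observation-based strategy admits a play that avoids the
target.\qed
\end{proof}

\section{Undecidability}\label{sec:undec}
In this section $k=2$ and all guarantees are trivial. We first reduce to
containment a problem about a single system. We then construct a system from a
Turing machine and analyze its strategies.

\smallskip\noindent{\bf Separating strategies.}
A strategy $\tau$ is \emph{separating} if $\Tr_1(\tau)\cap\Tr_2(\tau)=\emptyset$. Let
$\triangleright$ be the label of the initial state of $\cK$. Let $\cU$ be the system
whose states are the observations, each labeled by itself, with initial state
$\triangleright$. In $\cU$ Agent~1 alone chooses any next state, and all constraints
are trivial.

\begin{lemma}\label{lem:sep}
We have $\cK\cont\cU$ iff $\cK$ has no separating strategy, and $\cK\contreg\cU$ iff
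$\cK$ has no finite-state separating strategy.
\end{lemma}
\begin{proof}
A strategy of $\cU$ has a single run. So $\cU$ realizes $\Phi$ iff $\Phi_1\cap\Phi_2$
contains a word that starts with $\triangleright$. If $\tau$ is separating, then
$(\Tr_1(\tau),\Tr_2(\tau))$ is realized by $\cK$ and not by $\cU$, and it is
$\omega$-regular if $\tau$ is finite-state. Conversely, a strategy of $\cK$ for a
specification that $\cU$ does not realize is separating. If the specification is
$\omega$-regular, then the strategy can be chosen finite-state by
Theorem~\ref{thm:known}(1).\qed
\end{proof}

\noindent{\bf Rewriting systems.}
A \emph{rewriting system} $\cR$ consists of a finite alphabet $\Gamma$ with three
distinguished symbols $0,g,f$, and a regular language $R\subseteq(\Gamma\times\Gamma)^*$.
For $u,u'\in\Gamma^n$ we write $u\to u'$ if $(u_1,u'_1)\ldots(u_n,u'_n)\in R$. Let
\[
S_g=\set{n\geq 0\mid 0^n\to^* g^n},\qquad S_f=\set{n\geq 1\mid 0^n\to^* f^n}.
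\]
Note that $0\in S_g$.

\begin{lemma}\label{lem:rewrite}
From a Turing machine $T$, started on the empty tape, one can compute
\begin{enumerate}
\item a rewriting system with $S_g=\Nat$, such that $S_f\neq\emptyset$ iff $T$ halts;
\item a rewriting system with $S_f=\emptyset$, such that $S_g$ is finite if $T$ halts and
$S_g=\Nat$ otherwise.
\end{enumerate}
\end{lemma}
\begin{proof}
Let the tape be infinite to the right. By adding a step counter we ensure that $T$
visits every cell unless it halts. Write configurations on $n\geq1$ cells as words of
length $n$ that avoid $0,g,f$. Both systems rewrite $0^n$ to the initial
configuration, and a configuration to its successor if the head stays on the $n$
cells. The first system also rewrites $0^n$ to $g^n$, and halting configurations to
$f^n$. The second rewrites to $g^n$ every configuration whose head is on the last
cell. All these rules are regular.\qed
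\end{proof}

\noindent{\bf ATS construction.}
Fix a rewriting system $\cR$. We construct a fair ATS $\cK_\cR$. Its observations are
$\triangleright$, $\#$, and the following \emph{letters}: $\sy{skip}$, $\sy{free}$, the
\emph{tiles} $(a,b)\in\Gamma\times\Gamma$, and the \emph{closing letters} $\sy{step}$,
$\sy{grow}$, $\sy{win}$, $\sy{reset}$. A \emph{round} is a word of non-closing letters,
with at most one occurrence of $\sy{free}$, followed by a closing letter. Its sequence of
tiles must belong to
\[
R\ \text{ for }\sy{step},\qquad (g,0)^*\ \text{ for }\sy{grow},\qquad
(f,0)^+\ \text{ for }\sy{win},\qquad (\Gamma\times\Gamma)^*\ \text{ for }\sy{reset}.
\]
A letter is \emph{legal} if appending it leaves a prefix of a sequence of rounds. A
deterministic finite automaton keeps track of the legal letters. Tiles, $\sy{skip}$ and
$\sy{reset}$ are always legal.
\begin{itemize}
\item \emph{States.} There are three sinks $s_{\sy{dead}}$, $s_{\sy{obj}}$, $s_{\sy{conf}}$
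with label $\#$, and a sink $s_{\sy{idle}}$ with label $\sy{skip}$. All other states are
\emph{live}. A live state stores the last letter (which is its label), the state of the
automaton for legality, a \emph{status} (waiting or placed), a \emph{content} in
$\Gamma\cup\set{\sy{free},\sy{none}}$, and flags $\sy{match}$, $\sy{hit}$, $\sy{jump}$. Each
transition clears the flags that it does not set. The initial state has label
$\triangleright$, is waiting, and has content $\sy{none}$ and no flags.

\item \emph{Actions at live states.} Agent~1 may always $\sy{pass}$. It may $\sy{claim}$ if
the state is waiting, and $\sy{object}$ if the label is a tile. Agent~2 may play any legal
letter, and with a closing letter it also decides whether to \emph{jump}. Agent~2 may
instead play $\sy{idle}$, or, if the flag $\sy{match}$ is set, $\sy{confirm}$.

\item \emph{Transitions.} The first applicable rule is used.
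\begin{enumerate}
\item The action $\sy{idle}$ leads to $s_{\sy{idle}}$, and $\sy{confirm}$ leads to
$s_{\sy{conf}}$.
\item The action $\sy{object}$ leads to $s_{\sy{obj}}$.
\item Suppose that the letter is not closing. Passing keeps the status and the content.
Claiming $\sy{free}$ makes the state placed, with content $\sy{free}$. Claiming a tile
$(a,b)$ while the content is $a$ makes the state placed, with content $b$, and sets
$\sy{match}$. Every other claim leads to $s_{\sy{dead}}$.
\item Suppose that the letter is closing. Passing while waiting leads to $s_{\sy{dead}}$.
Otherwise the new state is waiting, $\sy{hit}$ is set iff Agent~1 claims, and $\sy{jump}$
is set iff Agent~2 jumps. If either flag is set, then the content becomes $\sy{none}$. If
neither is set, then a content in $\Gamma$ becomes $0$ on $\sy{reset}$ and is kept
otherwise, and the content $\sy{free}$ becomes $0$ on $\sy{grow}$ and $\sy{none}$ otherwise.
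\end{enumerate}

\item \emph{Assumptions.} Let $\sy{Jump}$ and $\sy{Hit}$ be the sets of states with the
respective flag, and $\sy{Grow}$ and $\sy{Win}$ the sets of states with the respective
label. Let $\sy{Busy}$ be the set of live states that are placed or are labeled by a closing
letter. Then $F_1$ is the B\"uchi constraint with set
$\sy{Jump}\cup\set{s_{\sy{obj}},s_{\sy{idle}}}$, and
\[
F_2=\big\{\,(\sy{Jump}\cup\set{s_{\sy{dead}},s_{\sy{obj}},s_{\sy{idle}}},\ \emptyset),\quad
(\sy{Grow},\ \sy{Hit}),\quad(\sy{Busy},\ \sy{Hit}\cup\sy{Win})\,\big\}.
\]
\end{itemize}

A history or run is \emph{live} if it avoids the sinks. The assumptions classify the runs
as follows.
\begin{center}
\renewcommand{\arraystretch}{1.15}
\begin{tabular}{|l|l|l|}
\hline
\ Run & \ Satisfies $F_1$ & \ Satisfies $F_2$\\
\hline
\ ends in $s_{\sy{obj}}$ or $s_{\sy{idle}}$ & \ yes & \ no\\
\ ends in $s_{\sy{conf}}$ & \ no & \ yes\\
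\ ends in $s_{\sy{dead}}$ & \ no & \ no\\
\ live, waits forever in a round that never closes \ & \ no & \ yes\\
\ live, is placed in a round that never closes & \ no & \ no\\
\ live, with infinitely many rounds & \ iff it jumps infinitely often \ & \ iff $(\dagger)$ holds \ \\
\hline
\end{tabular}
\end{center}
Condition $(\dagger)$ says that the run jumps finitely often, and that it either has
infinitely many hits, or has finitely many letters $\sy{grow}$ and infinitely many letters
$\sy{win}$.

The idea is as follows. Jumps do not show in the trace, so many histories share one trace.
Each of them must claim one position in each round. To separate $F_1$ from $F_2$, a history
that has stopped jumping must eventually claim earlier than one that keeps jumping. By
exploiting this repeatedly, Agent~2 obtains many histories that claim distinct positions in
a fixed order, and their contents form a tape. Objections allow Agent~1 to reject a tile
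that corresponds to no cell of this tape.

\subsection{Constructing a Separating Strategy}
We define a strategy $\tau^*$ by induction on the length of histories. In each round a live
history has a \emph{rank}, which is $1$ in the first round.
\begin{itemize}
\item After a tile, $\tau^*$ objects iff no live $\tau^*$-history with the current trace has
the flag $\sy{match}$.
\item Apart from this, a history of rank $i$ claims the $i$-th letter of the round and passes
on all other letters.
\item Suppose that the round closes and has $m$ letters other than $\sy{skip}$. After a jump
the new rank is $m+1$. Otherwise it is the index of the claimed letter among these $m$
letters.
\end{itemize}

\begin{proposition}\label{prop:honest}
If $S_f=\emptyset$, then $\tau^*$ is separating. If moreover $S_g$ is finite, then $\cK_\cR$ has
a finite-state separating strategy.
\end{proposition}
\begin{proof}
In this proof all histories are live $\tau^*$-histories.

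\smallskip\noindent\emph{(The tape.)}
Histories with the same trace and rank have the same status and content. Indeed, they act
alike within a round, and equal new ranks arise only from equal old ranks without jumps, or
from two jumps. Let $x$ be the trace of a history at the start of a round. We list by
increasing rank, once for each rank, those contents of the histories with trace $x$ that lie
in $\Gamma$. This gives a word $\tape(x)$. The initial tape is empty.

Let $x'$ be the trace of a history, and let it extend $x$ by one round with tiles
$(a_1,b_1)\ldots(a_s,b_s)$. The histories with a given trace either all object or all refrain,
so there was no objection in this round. Thus every tile was matched by some history, and
$a_1\ldots a_s$ is a subsequence of $\tape(x)$. The matching histories have live continuations
without jumps up to $x'$. The only other histories that can have a content in $\Gamma$ at $x'$
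are those that claimed $\sy{free}$. Hence $\tape(x')$ is $b_1\ldots b_s$ after $\sy{step}$, it is
$0^s$ after $\sy{win}$ or $\sy{reset}$, and it is $0^s$ or $0^{s+1}$ after $\sy{grow}$. With
$n=|\tape(x)|$ we obtain two facts.
\begin{itemize}
\item[(a)] If the length increases, then the round closes with $\sy{grow}$, $\tape(x)=g^n$, and
$\tape(x')=0^{n+1}$.
\item[(b)] If the length is unchanged, then $\tape(x')=0^n$ or $\tape(x)\to\tape(x')$. If in
addition the round closes with $\sy{win}$, then $n\geq1$ and $\tape(x)=f^n$.
\end{itemize}

\noindent\emph{(Separation.)}
Suppose that two $\tau^*$-runs $\rho_1$ and $\rho_2$ have the same trace, and that $\rho_i$
satisfies $F_i$. If $\rho_2$ ends in $s_{\sy{conf}}$, then $\rho_1$ enters $s_{\sy{obj}}$ at the same
moment. So Agent~1 objected although a history with the same trace had the flag $\sy{match}$,
which $\tau^*$ does not do. Hence $\rho_2$ is live. It does not wait forever, because ranks are
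finite. So there are infinitely many rounds, both runs are live, $\rho_1$ jumps infinitely
often, and $\rho_2$ satisfies $(\dagger)$.

Consider a jump of $\rho_1$ that comes after all jumps of $\rho_2$. In the next round $\rho_2$ has a
smaller rank than $\rho_1$, and the update of ranks preserves this from then on. So $\rho_2$ has
no further hits: if it claimed a closing letter, then $\rho_1$ would still be waiting and would
enter $s_{\sy{dead}}$. By $(\dagger)$ there are finitely many letters $\sy{grow}$ and infinitely many
letters $\sy{win}$. By~(a) the length of the tape is eventually some constant $n$. After the next
$\sy{win}$ the tape is $0^n$, and by~(b) all later tapes are reachable from $0^n$. The following
$\sy{win}$ shows that $n\in S_f$. This contradicts $S_f=\emptyset$.

\smallskip\noindent\emph{(Finite memory.)}
Suppose that, along some trace, the tape reaches length $n+1$ for the first time. Consider the
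maximal sequence of consecutive tapes of length $n$ just before this moment. It begins with the
initial tape or directly after an increase, so it begins with $0^n$. By~(a) it ends with $g^n$,
and then~(b) gives $n\in S_g$. So if $S_g$ has a maximum $N$, then tapes have length at most $N+1$.
A round then has at most $N+1$ tiles that are not objected to, and all ranks are at most $N+4$.

To play $\tau^*$ it now suffices to store the following: the own rank, the first $N+4$ letters of
the current round, the number of its letters other than $\sy{skip}$, and the set of pairs (rank,
last state) of all histories with the current trace. This is a bounded amount of information,
and it can be updated from the new state.\qed
\end{proof}

\subsection{Analyzing Arbitrary Separating Strategies}
We now fix an arbitrary separating strategy $\tau$ of $\cK_\cR$. A \emph{token} is a live
$\tau$-history on which $\tau$ does not object. Prefixes of tokens are tokens. A token
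\emph{claims} if $\tau$ plays $\sy{claim}$ on it. To \emph{play a letter} on several tokens with the
same trace means to continue each of them with this letter and with the action given by $\tau$.
Jumps can be chosen separately for each token, and there is no jump unless we say so.

\begin{lemma}\label{lem:basic}
\begin{enumerate}
\item If $\sy{skip}$ is played repeatedly on a waiting token, then the token claims after finitely
many steps.
\item If a live $\tau$-history has the flag $\sy{match}$, then all live $\tau$-histories with its trace
are tokens.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $x$ be the trace of the given history. If the first assertion fails, then
$x\,\sy{skip}^\omega$ is the trace of a $\tau$-run that waits forever, and also of one that ends in
$s_{\sy{idle}}$. If the second fails, then $x\,\#^\omega$ is the trace of a $\tau$-run that ends in
$s_{\sy{conf}}$, and also of one that ends in $s_{\sy{obj}}$. In both cases $\tau$ is not
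separating.\qed
\end{proof}

\noindent{\em Tuples and extensions.}
A \emph{tuple} $(\bar p;q)=(p_1,\ldots,p_n;q)$ of length $n\geq 0$ consists of tokens with a common
trace, where $p_1,\ldots,p_n$ have contents in $\Gamma$. A tuple $(\bar p';q')$ of the same length is
an \emph{extension} of it if the following conditions hold.
\begin{itemize}
\item Each $p'_j$ continues $p_j$ without jumps, and with contents in $\Gamma$ throughout.
\item The token $q'$ continues $q$, possibly with jumps.
\item In the added part of the trace, $\sy{free}$ is played only at moments when the continuations
of $p_1,\ldots,p_n$ are all placed.
\end{itemize}
Extension is reflexive and transitive. A tuple is \emph{at a boundary} if its trace is
$\triangleright$ followed by complete rounds.

\begin{definition}[Chains]
A \emph{chain} is a tuple $(p_1,\ldots,p_n;p_{n+1})$ at a boundary such that every extension
$(p'_1,\ldots,p'_n;p'_{n+1})$ has the following property for $1\leq j\leq n$: if $p'_{j+1}$ claims,
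then $p'_j$ is placed.
\end{definition}

A placed token has claimed earlier in the same round. So if $p'_{j+1}$ claims in an extension of a
chain, then all of $p'_1,\ldots,p'_j$ are placed. An extension of a chain that is at a boundary is
again a chain. The next lemma shows that Agent~2 can rewrite the contents of a chain while keeping
two further tokens live.

\begin{lemma}\label{lem:round}
Let $(\bar p;r)$ and $(\bar p;q)$ be chains of length $n$, possibly with $r=q$. Let $u\in\Gamma^n$ be
the contents of $\bar p$, and let $u'\in\Gamma^n$. One can play a legal word of non-closing letters
with tiles $(u_1,u'_1)\ldots(u_n,u'_n)$ that yields extensions of both chains, after which
\begin{enumerate}
\item each $p_j$ is placed and has content $u'_j$; and
\item either $r$ and $q$ both claim, or one of them claims and the other is placed with content
$\sy{free}$.
\end{enumerate}
Any legal closing letter, with any choice of jumps for $r$ and $q$, then yields extensions of both
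chains at a boundary.
\end{lemma}
\begin{proof}
Suppose that $p_1,\ldots,p_{j-1}$ are placed and the other tokens are waiting, where $j\leq n$. By the
chain property only $p_j$ can claim. We play $\sy{skip}$ until it does
(Lemma~\ref{lem:basic}(1)), and then play $(u_j,u'_j)$. Now $p_j$ is placed and has the flag
$\sy{match}$, so there is no objection (Lemma~\ref{lem:basic}(2)).

Once all $p_j$ are placed, we play $\sy{skip}$ until $r$ or $q$ claims. If both claim, we stop.
Otherwise we play $\sy{free}$, and then $\sy{skip}$ until the other one claims. At this point every token
is placed or claims, so all of them survive a closing letter, and the contents of $\bar p$ stay in
$\Gamma$.\qed
\end{proof}

\begin{lemma}\label{lem:grow}
If there is a chain of length $n$ and $n\in S_g$, then there is a chain of length $n+1$.
\end{lemma}
\begin{proof}
Let $(\bar p^0;q^0)$ be a chain of length $n$. A \emph{fork} is a triple $(\bar p;r,q)$ such that
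$(\bar p;r)$ and $(\bar p;q)$ are extensions of this chain, and $r$ has not jumped since $q^0$. A fork
$(\bar p';r',q')$ extends it if $(\bar p';r')$ extends $(\bar p;r)$ and $(\bar p';q')$ extends
$(\bar p;q)$. A fork is \emph{crossed} if $r$ claims, and $q$ claims or is placed.

\smallskip\noindent\emph{(Step 1: some fork at a boundary has no crossed extension.)}
Suppose otherwise. We start from $(\bar p^0;q^0,q^0)$ and move to a crossed extension
$(\bar p;r,q)$. Since $r$ claims, all $p_j$ are placed. We play $\sy{reset}$, with a jump for $q$ only.
All tokens survive, $r$ gets a hit, and we have a fork at a boundary again. Repeating this forever
gives two live $\tau$-runs with the same trace. The run of $q$ jumps infinitely often and satisfies
$F_1$. The run of $r$ has finitely many jumps and infinitely many hits, and satisfies $F_2$. This
contradicts separation.

\smallskip\noindent\emph{(Step 2: giving $r$ a content.)}
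We start from the fork found in Step~1, and play rounds by Lemma~\ref{lem:round}. A round that closes
with $\sy{reset}$ gives $\bar p$ the contents $0^n$. Since $n\in S_g$, rounds that close with $\sy{step}$
turn the contents into $g^n$. We then play a round with tiles $(g,0)^n$ that closes with $\sy{grow}$.
Just before this closing letter the fork is not crossed. Of the outcomes in Lemma~\ref{lem:round},
this leaves only the one in which $q$ claims and $r$ is placed with content $\sy{free}$. So we reach a
fork $(\bar p;r,q)$ at a boundary that has no crossed extension, and in which $r$ has content $0$.

\smallskip\noindent\emph{(Step 3: $(p_1,\ldots,p_n,r;q)$ is a chain.)}
Let $(p'_1,\ldots,p'_n,r';q')$ be an extension of this tuple. Then $(\bar p';r',q')$ is a fork that
extends $(\bar p;r,q)$. In particular $(\bar p';r')$ extends the original chain, which gives the
required property for $j\leq n$. For $j=n+1$, suppose that $q'$ claims and $r'$ is waiting. The fork is
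not crossed, so $r'$ passes. Since $r'$ is not placed, the definition of extension implies that
$\sy{free}$ has not been played in the current round. Since $q'$ claims and $(\bar p';q')$ extends the
original chain, all $p'_j$ are placed. We may therefore play $\sy{free}$, which places $q'$, and then play
$\sy{skip}$ until $r'$ claims. The result is a crossed extension of $(\bar p;r,q)$, a contradiction.\qed
\end{proof}

\begin{proposition}\label{prop:chains}
If $S_g=\Nat$, then $\cK_\cR$ has no finite-state separating strategy. If moreover $S_f\neq\emptyset$,
then it has no separating strategy.
\end{proposition}
\begin{proof}
Let $\tau$ be separating. The initial history forms a chain of length $0$. By Lemma~\ref{lem:grow}
there is a chain $(\bar p;q)$ of every length $n$.

On the word given by Lemma~\ref{lem:round}, the tokens $p_1,\ldots,p_n$ claim at $n$ different moments.
If a finite automaton computed $\tau$, then these tokens would give $n$ different pairs of a state of
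$\cK_\cR$ and a state of the automaton. This is impossible for large $n$.

Now let $n\in S_f$. We apply Lemma~\ref{lem:round} repeatedly with $r=q$, and let $q$ jump in every
round. We first reset the contents to $0^n$. Then we repeat the following forever: rewrite $0^n$ to
$f^n$ by rounds that close with $\sy{step}$, and play a round with tiles $(f,0)^n$ that closes with
$\sy{win}$. The run of $q$ satisfies $F_1$. The run of $p_1$ satisfies $(\dagger)$, and hence $F_2$. They
have the same trace, which contradicts separation.\qed
\end{proof}

\begin{theorem}\label{thm:undec}
Consider pairs of fair ATSs with $k=2$ and trivial guarantees, in which $\cK$ has one B\"uchi assumption
and one strong fairness assumption with three pairs, and $\cK'$ has trivial assumptions and no choices
for Agent~2. For such pairs,
\begin{enumerate}
\item the problem whether $\cK\cont\cK'$ is $\Sigma^0_1$-hard; and
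\item the problem whether $\cK\contreg\cK'$ is $\Pi^0_1$-complete.
\end{enumerate}
In particular, both problems are undecidable.
\end{theorem}
\begin{proof}
Let $T$ be a Turing machine. We apply Propositions~\ref{prop:honest} and~\ref{prop:chains} to the two
systems of Lemma~\ref{lem:rewrite}, and then use Lemma~\ref{lem:sep}.
\begin{enumerate}
\item For the first system, $\cK_\cR$ has a separating strategy iff $S_f=\emptyset$. Hence
$\cK_\cR\cont\cU$ iff $T$ halts.
\item For the second system, $\cK_\cR$ has a finite-state separating strategy iff $T$ halts. Hence
$\cK_\cR\contreg\cU$ iff $T$ does not halt. For membership in $\Pi^0_1$, one can search for a
counterexample by enumerating the $\omega$-regular specifications and testing each of them on both
systems with Theorem~\ref{thm:known}(1).\qed
\end{enumerate}
\end{proof}

\begin{corollary}
Fix $k\geq1$, and prescribe for each $i\leq k$ whether $F_i$ is a B\"uchi constraint or an arbitrary strong
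fairness constraint. For systems of this kind with B\"uchi guarantees, each of $\cont$ and $\contreg$ is
decidable iff $k=1$ or all assumptions are prescribed to be B\"uchi constraints.
\end{corollary}
\begin{proof}
The decidable cases are covered by Theorem~\ref{thm:dec}. In the other cases we use
Theorem~\ref{thm:undec}, with $F_2$ at an index where a strong constraint is allowed and a copy of $F_1$ at
every other index. Clauses with identical assumptions can be merged by intersection, so the copies
affect neither relation.\qed
\end{proof}

\begin{remark}
By Theorem~\ref{thm:undec} the relation $\contreg$ is not recursively enumerable. So no proof method with
finite, checkable certificates is sound and complete for it. The equality of $\cont$ and $\contreg$ in
Theorem~\ref{thm:dec} also fails in general. If $S_g=\Nat$ and $S_f=\emptyset$, then $\cK_\cR\contreg\cU$
holds and $\cK_\cR\cont\cU$ does not.
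\end{remark}

\section{Conclusion}
For finite systems with fairness alone, or with alternation alone, trace containment is decidable and
simulation serves to save time. We have shown that with both features trace containment can be
undecidable, even for $\omega$-regular specifications. For B\"uchi guarantees we have determined which
combinations of B\"uchi and strong assumptions are decidable. Our results do not settle the case where the
first system has a strong guarantee together with a single assumption, or together with only B\"uchi
assumptions. They also leave open the exact complexity of the decidable cases when $k$ or the number of
pairs is part of the input.

\begin{thebibliography}{99}

\bibitem{AHK02}
R.~Alur, T.~A. Henzinger, and O.~Kupferman.
Alternating-time temporal logic.
\emph{J. ACM}, 49(5):672--713, 2002.

\bibitem{AHKV98}
R.~Alur, T.~A. Henzinger, O.~Kupferman, and M.~Y. Vardi.
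Alternating refinement relations.
In \emph{CONCUR}, 1998.

\bibitem{BCMP26}
M.~Boja\'nczyk, A.~Casares, S.~Manthe, and P.~Parys.
Automata for MSO over infinite trees with quantification over Borel sets of branches.
arXiv:2611.10136, 2026.

\bibitem{Borel26}
The Borel monadic theory of the binary tree is undecidable.
Preprint, arXiv:2612.49160.

\bibitem{BL69}
J.~R. B\"uchi and L.~H. Landweber.
Solving sequential conditions by finite-state strategies.
\emph{Trans. Amer. Math. Soc.}, 138:295--311, 1969.

\bibitem{CCF21}
A.~Casares, T.~Colcombet, and N.~Fijalkow.
Optimal transformations of games and automata using Muller conditions.
In \emph{ICALP}, 2021.

\bibitem{CCK12}
K.~Chatterjee, S.~Chaubal, and P.~Kamath.
Faster algorithms for alternating refinement relations.
In \emph{CSL}, 2012. arXiv:1201.4449.

\bibitem{CDHR07}
K.~Chatterjee, L.~Doyen, T.~A. Henzinger, and J.-F. Raskin.
Algorithms for omega-regular games with imperfect information.
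\emph{Logical Methods in Computer Science}, 3(3), 2007.

\bibitem{DJW97}
S.~Dziembowski, M.~Jurdzi\'nski, and I.~Walukiewicz.
How much memory is needed to win infinite games?
In \emph{LICS}, 1997.

\bibitem{EFM99}
J.~Esparza, A.~Finkel, and R.~Mayr.
On the verification of broadcast protocols.
In \emph{LICS}, 1999.

\bibitem{FHLST18}
B.~Finkbeiner, C.~Hahn, P.~Lukert, M.~Stenger, and L.~Tentrup.
Synthesizing reactive systems from hyperproperties.
In \emph{CAV}, 2018. arXiv:1905.13511.

\bibitem{FKVW11}
S.~Fogarty, O.~Kupferman, M.~Y. Vardi, and T.~Wilke.
Unifying B\"uchi complementation constructions.
In \emph{CSL}, 2011.

\bibitem{GH82}
Y.~Gurevich and L.~Harrington.
Trees, automata, and games.
In \emph{STOC}, 1982.

\bibitem{HKR97}
T.~A. Henzinger, O.~Kupferman, and S.~K. Rajamani.
Fair simulation.
In \emph{CONCUR}, 1997.

\bibitem{KW08}
D.~K\"ahler and T.~Wilke.
Complementation, disambiguation, and determinization of B\"uchi automata unified.
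In \emph{ICALP}, 2008.

\bibitem{KV98}
O.~Kupferman and M.~Y. Vardi.
Verification of fair transition systems.
\emph{Chicago J. Theoret. Comput. Sci.}, 1998.

\bibitem{Mayr03}
R.~Mayr.
Undecidable problems in unreliable computations.
\emph{Theoret. Comput. Sci.}, 297:337--354, 2003.

\bibitem{Milner71}
R.~Milner.
An algebraic definition of simulation between programs.
In \emph{IJCAI}, 1971.

\bibitem{MS95}
D.~E. Muller and P.~E. Schupp.
Simulating alternating tree automata by nondeterministic automata: New results and new proofs of the
theorems of Rabin, McNaughton and Safra.
\emph{Theoret. Comput. Sci.}, 141:69--107, 1995.

\bibitem{Piterman07}
N.~Piterman.
From nondeterministic B\"uchi and Streett automata to deterministic parity automata.
\emph{Logical Methods in Computer Science}, 3(3), 2007.

\bibitem{PR90}
A.~Pnueli and R.~Rosner.
Distributed reactive systems are hard to synthesize.
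In \emph{FOCS}, 1990.

\bibitem{Rabin72}
M.~O. Rabin.
\emph{Automata on Infinite Objects and Church's Problem}.
American Mathematical Society, 1972.

\bibitem{Reif84}
J.~H. Reif.
The complexity of two-player games of incomplete information.
\emph{J. Comput. Syst. Sci.}, 29(2):274--301, 1984.

\bibitem{Safra88}
S.~Safra.
On the complexity of $\omega$-automata.
In \emph{FOCS}, 1988.

\bibitem{Zielonka98}
W.~Zielonka.
Infinite games on finitely coloured graphs with applications to automata on infinite trees.
\emph{Theoret. Comput. Sci.}, 200:135--183, 1998.

\end{thebibliography}

\end{document}
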